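# Faster Low-Rank Modifications of Riccati Factorizations in Exact Arithmetic for Time-Invariant Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-set (AS) solvers for Model Predictive Control (MPC) solve a sequence of linear-quadratic problems that differ by low-rank terms. Nielsen and Axehill showed that a rank-one change can be carried through the Riccati factorization with $O(n^2)$ operations per stage, where $n$ is the state dimension. In this paper that cost is reduced, in exact arithmetic, for convex time-invariant problems with horizon $N$ and bounds on $m\le n$ inputs. The Riccati matrices are stored only at checkpoints. After a one-time set-up, a rank-one modification and all new inputs and bound multipliers are computed in $\tilde O(n^2+Nm^2)$ operations under a generic regularity condition, and in $\tilde O(n^2+Nn^{2/3}m^{4/3})$ operations without it. Both bounds are deterministic, hold for every sequence of working sets, and allow singular KKT matrices. For fixed $m$ and $(N-1)m\ge n$, the first bound is optimal up to logarithmic factors, whereas time-varying problems can require $Nnm/2$ operations. Stability in floating-point arithmetic is not claimed.

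## 1 Introduction

An MPC controller determines its input by solving a constrained finite-time optimal control (CFTOC) problem at every sample. An AS solver does this through a sequence of unconstrained finite-time optimal control (UFTOC) problems, one for each working set. Consecutive working sets are close to each other, so the efficiency of the solver depends on how much of one factorization can be reused for the next.

Riccati recursions were used in an AS method in [3], and an updatable non-Riccati factorization was given in [4]. That the Riccati factorization itself can be modified was shown in [2], and Nielsen and Axehill [1] extended this to singular problems. By their Theorem 1, an update or downdate of rank $k$ of one Riccati matrix causes modifications of the same type and of rank at most $k$ at all earlier stages. The cost is $O(kn^2)$ per stage.

Simultaneous updates and downdates of positive definite problems are treated in [5] and parallelized in [6], with the same order of work. An iteration of the solver in [7] also contains recursions of cost $O(Nn^2)$. If groups of $n/m$ stages are first merged by partial condensing [8], the modification techniques need $O(nm)$ operations per stage. This appears to be the best previous bound that is linear in $N$ and valid for arbitrary working sets. It is also the size of one feedback gain. Time invariance has been used to speed up complete factorizations [9] and to design preconditioners [10], but an arbitrary working set makes the UFTOC problem time-varying.

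The main contribution of this paper is to show that time invariance can be exploited for every working set. In Theorem 1, a step of cost $\tilde O(n^2)$ carries a rank-one modification across $(n/m)^{4/3}$ stages of any time-invariant problem. It crosses $(n/m)^2$ stages if the problem is *regular*, for example if the system matrix is nonsingular, the input weight is positive definite and there is no cross weight. The table gives the cost of one rank-one modification followed by a solve, for $m\le n$, without set-up, constants and logarithmic factors.

| Problem | [1] | [1] with [8] | Theorem 1 | Lower bound |
|---|---|---|---|---|
| time-varying | $Nn^2$ | $n^2+Nnm$ | $n^2+Nnm$ | $Nnm$ |
| time-invariant | $Nn^2$ | $n^2+Nnm$ | $n^2+Nn^{2/3}m^{4/3}$ | $n^2+Nm$ |
| regular | $Nn^2$ | $n^2+Nnm$ | $n^2+Nm^2$ | $n^2+Nm$ |

The lower bounds (Theorem 3) concern a rank-one change of the terminal weight and assume $(N-1)m\ge n$. For sufficiently long horizons, Theorem 2 gives an improvement also when $m=n$.

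All counts refer to exact real arithmetic. The new bounds are smaller than the total size of the feedback gains, so the factorization has to be partly implicit. Inputs and bound multipliers are returned for all stages, while Riccati matrices are returned at checkpoints.

Several known ideas are used. The block recursion is partitioned dynamic programming [11], [12]. The regular case combines the forward Hamiltonian recursion [13] with the fast convolution solver of [14]. The general time-invariant case uses the Krylov–Hankel representation of an inverse from [15], [16], made deterministic here for positive definite matrices, together with background rebuilding [18]. Dependent inputs are temporarily held fixed, as in inertia-controlling methods [17].

Throughout, $\tilde O$ hides factors polylogarithmic in $n$, $e_i$ is a unit vector, and a tilde marks a modified quantity. If the principal submatrix $M_{\mathcal{II}}$ is nonsingular, $M^{[\mathcal I]}$ denotes its inverse, padded with zeros to the size of $M$.

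Sections 2 and 3 contain the problem and the preliminaries. The main result is derived in Section 4 and applied to state constraints in Section 5. Section 6 treats long horizons and lower bounds, and Section 7 concludes the paper.

## 2 Problem Formulation

Let $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, where $1\le m\le n$. The CFTOC problem is

$$
\begin{aligned}
\min\ &\sum_{t=0}^{N-1}\Big(\frac12\begin{bmatrix}x_t\\u_t\end{bmatrix}^TQ_t\begin{bmatrix}x_t\\u_t\end{bmatrix}+l_t^T\begin{bmatrix}x_t\\u_t\end{bmatrix}\Big)+\frac12x_N^TQ_{x,N}x_N+l_N^Tx_N\\
\text{s.t. }&x_0=\bar x,\qquad x_{t+1}=A_tx_t+B_tu_t+a_t,\qquad u_t^{\min}\le u_t\le u_t^{\max},
\end{aligned}\tag{1}
$$

where bounds may be infinite and

$$
Q_t=\begin{bmatrix}Q_{x,t}&Q_{xu,t}\\Q_{xu,t}^T&Q_{u,t}\end{bmatrix}\succeq0,\qquad Q_{x,N}\succeq0 .
$$

The problem is *time-invariant* if $(A_t,B_t,Q_t)=(A,B,Q)$ for all $t<N$. The terminal weight, linear terms, offsets and bounds remain arbitrary. A time-invariant problem is *regular* if $A$ is nonsingular and all principal minors of

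$$
D=Q_u-B^TA^{-T}Q_{xu}\tag{2}
$$

are nonzero. This excludes only a proper algebraic subset of the data. In particular, a zero-order-hold discretization of a delay-free linear time-invariant plant is regular when $Q_u\succ0$ and $Q_{xu}=0$. No stability or controllability is assumed.

## 3 Optimization Preliminaries

### 3.1 Active-set iterations

Stack the inputs in time order in $u\in\mathbb R^{Nm}$, and let $\mathcal F$ contain the indices of the inputs that are not fixed by the working set. Define

$$
q_t(x,u)=\sum_{s=t}^{N-1}\begin{bmatrix}x_s\\u_s\end{bmatrix}^TQ_s\begin{bmatrix}x_s\\u_s\end{bmatrix}+x_N^TQ_{x,N}x_N,
$$

where $x_t=x$ and $x_{s+1}=A_sx_s+B_su_s$. The matrices of the Riccati factorization are characterized by

$$
x^TP_tx=\min\{q_t(x,u):\operatorname{supp}u\subseteq\mathcal F\}.\tag{3}
$$

Eliminating the states from (1) gives a quadratic function $f(u)$, whose Hessian $H$ satisfies $u^THu=q_0(0,u)$. The UFTOC problem is to minimize $f$ over the inputs in $\mathcal F$. It is called *convex* if $q_t(x,u)\ge0$ for all $t$, all $x$ and all $u$ supported in $\mathcal F$.

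Fix *checkpoints* $0=t_0<t_1<\dots<t_p=N$. There are two types of *elementary modifications*:

- An *update* fixes one input, or adds $\sigma vv^T$ with $\sigma>0$ to $Q_{x,t}$ at a checkpoint.
- A *downdate* releases one input, or adds $\sigma vv^T$ with $\sigma<0$ to $Q_{x,t}$ at a checkpoint.

Inputs may be fixed or released at any stage. Every modification is required to leave the UFTOC problem convex, which is automatic as long as no weight has been decreased. Time invariance and regularity always refer to the original data.

### 3.2 Singular Hessians

Let $\mathcal N=\{z:\operatorname{supp}z\subseteq\mathcal F,\ z^THz=0\}$, the null space of $H_{\mathcal{FF}}$. The *leading index* of a nonzero vector is the position of its first nonzero entry. Let $\mathcal D$ be the set of leading indices of vectors in $\mathcal N$, and let $\mathcal I=\mathcal F\setminus\mathcal D$.

**Lemma 1.** *For a convex UFTOC problem, $H_{\mathcal{II}}\succ0$. With $Z=H^{[\mathcal I]}$, the vectors*

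$$
z^{(i)}=e_i-ZHe_i,\qquad i\in\mathcal D,
$$

*form a basis of $\mathcal N$, and $z^{(i)}$ has leading index $i$. Replacing $\mathcal F$ by $\mathcal I$ in (3) does not change any $P_t$.*

*Proof.* No nonzero vector of $\mathcal N$ is supported in $\mathcal I$, so $H_{\mathcal{II}}\succ0$. The reduced echelon basis of $\mathcal N$ has one vector $z$ for each $i\in\mathcal D$, with leading index $i$ and with $z-e_i$ supported in $\mathcal I$. From $(Hz)_{\mathcal I}=0$ it follows that $z=z^{(i)}$.

Let $u$ be feasible in (3), and let $z=\sum_i(e_i^Tu)z^{(i)}$, summed over the indices in $\mathcal D$ that belong to stage $t$ or later. Then $z$ vanishes before stage $t$, and hence $q_t(0,z)=0$. Semidefiniteness gives $q_t(x,u-z)=q_t(x,u)$, and from stage $t$ on, $u-z$ is supported in $\mathcal I$. ∎

### 3.3 Riccati recursion on blocks

Block $j$ consists of the stages $t_j,\dots,t_{j+1}-1$. Let $\xi_j=x_{t_j}$, and let $\omega_j$ stack the inputs of the block. The homogeneous dynamics become $\xi_{j+1}=\mathsf A_j\xi_j+\mathsf B_j\omega_j$. Choose $\Pi_j\succeq0$ that is positive definite on the range of $\mathsf B_j$, and write

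$$
\sum_{t=t_j}^{t_{j+1}-1}\begin{bmatrix}x_t\\u_t\end{bmatrix}^TQ_t\begin{bmatrix}x_t\\u_t\end{bmatrix}+\xi_{j+1}^T\Pi_j\xi_{j+1}
=\begin{bmatrix}\xi_j\\\omega_j\end{bmatrix}^T\begin{bmatrix}\mathsf F_j&\mathsf S_j\\\mathsf S_j^T&\mathsf R_j\end{bmatrix}\begin{bmatrix}\xi_j\\\omega_j\end{bmatrix}.\tag{4}
$$

A weight modification at $t_j$ affects only $\mathsf F_j$. The other block matrices never change.

In this subsection, $\mathcal I$ may be any set with $H_{\mathcal{II}}\succ0$. Let $\mathcal I_j$ be its part in block $j$. If $\omega$ is supported in $\mathcal I_j$ and $\omega^T\mathsf R_j\omega=0$, then all stage terms in (4) vanish for $\xi_j=0$, and $\mathsf B_j\omega=0$. Extended by zeros, $\omega$ is then a null vector of $H_{\mathcal{II}}$, so $\omega=0$. Hence $Y_j=\mathsf R_j^{[\mathcal I_j]}$ exists.

Let $\hat P_j$ be the matrix (3) at time $t_j$ with $\mathcal I$ in place of $\mathcal F$. The *checkpointed factorization* stores $\hat P_j$ and the $n\times n$ matrices

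$$
\begin{gathered}
\hat A_j=\mathsf A_j-\mathsf B_jY_j\mathsf S_j^T,\qquad \hat F_j=\mathsf F_j-\mathsf S_jY_j\mathsf S_j^T,\qquad W_j=\mathsf B_jY_j\mathsf B_j^T,\\
\Delta_j=\hat P_{j+1}-\Pi_j,\qquad E_j=(I+W_j\Delta_j)^{-1}.
\end{gathered}\tag{5}
$$

The restriction of $\mathsf R_j+\mathsf B_j^T\Delta_j\mathsf B_j$ to $\mathcal I_j$ is a Schur complement of a trailing principal submatrix of $H_{\mathcal{II}}$. Therefore

$$
\det(I+W_j\Delta_j)=\frac{\det(\mathsf R_j+\mathsf B_j^T\Delta_j\mathsf B_j)_{\mathcal I_j\mathcal I_j}}{\det(\mathsf R_j)_{\mathcal I_j\mathcal I_j}}>0,\tag{6}
$$

and $E_j$ exists. Note that $\Delta_jE_j=E_j^T\Delta_j$ and $I-\Delta_jE_jW_j=E_j^T$.

The product $Zr$ is the minimizer of $\frac12u^THu-r^Tu$ over $u$ supported in $\mathcal I$. Write the gradient of the cost-to-go at $t_j$ as $\hat P_j\xi_j-\psi_j$, and set

$$
\alpha_j=\mathsf B_jY_jr_j,\qquad\beta_j=\mathsf S_jY_jr_j,\qquad\nu_j=\Delta_j\xi_{j+1}-\psi_{j+1}.
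$$

Stationarity in block $j$ gives

$$
\omega_j=Y_j(r_j-\mathsf S_j^T\xi_j-\mathsf B_j^T\nu_j).\tag{7}
$$

Thus $\xi_{j+1}=\hat A_j\xi_j+\alpha_j-W_j\nu_j$, and the gradient at $t_j$ is $\hat F_j\xi_j+\beta_j+\hat A_j^T\nu_j$. Eliminating $\nu_j$ yields

$$
\hat P_j=\hat F_j+\hat A_j^T\Delta_jE_j\hat A_j,\tag{8}
$$

$$
\psi_j=\hat A_j^TE_j^T(\psi_{j+1}-\Delta_j\alpha_j)-\beta_j,\qquad
\xi_{j+1}=E_j(\hat A_j\xi_j+\alpha_j+W_j\psi_{j+1}),\tag{9}
$$

with $\hat P_p=Q_{x,N}$, $\psi_p=0$ and $\xi_0=0$.

To compute $Hu$, simulate the block dynamics from $\xi_0=0$, set $\lambda_p=\hat P_p\xi_p$, and evaluate

$$
\begin{bmatrix}\lambda_j\\(Hu)_j\end{bmatrix}=\begin{bmatrix}\mathsf F_j&\mathsf S_j\\\mathsf S_j^T&\mathsf R_j\end{bmatrix}\begin{bmatrix}\xi_j\\\omega_j\end{bmatrix}+\begin{bmatrix}\mathsf A_j^T\\\mathsf B_j^T\end{bmatrix}(\lambda_{j+1}-\Pi_j\xi_{j+1}).\tag{10}
$$

Starting from $\xi_0=\bar x$ instead gives $\nabla f(u)-g$, where $g$ is the stored gradient for $u=0$ and $\bar x=0$.

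### 3.4 Structured matrices

The following known facts will be used.

- **(F1)** A block Toeplitz matrix with $O(d)$ block rows and columns, and blocks of size $O(s)\times O(s)$, can be applied to a vector in $\tilde O(ds^2)$ operations by the fast Fourier transform.
- **(F2)** For a nonsingular block Hankel matrix with $d\times d$ blocks of size $s\times s$, a representation of the inverse can be computed deterministically in $\tilde O(ds^3)$ operations. It can be applied to a vector in $\tilde O(ds^2)$ operations [15, Sec. 3], [16, Appendix].
- **(F3)** If $B$ has $m$ columns, the reachable subspace of $(A,B)$ has a basis $T$ with $AT=T(\Theta+J_0F_x)$ and $B=TJ_0F_u$ for some $F_x,F_u$. Here $\Theta$ is a direct sum of at most $m$ lower shift matrices, and the columns of $J_0$ are the first unit vectors of these chains. This is the controller form [19].

## 4 Low-Rank Modification of the Checkpointed Factorization

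In this section the blocks have length at most

$$
\ell=\lfloor(n/m)^\theta\rfloor,\qquad
\theta=\begin{cases}1&\text{for an arbitrary problem (1)},\\4/3&\text{for a time-invariant problem},\\2&\text{for a regular problem}.\end{cases}\tag{11}
$$

It is first shown that such a block can be handled at about the cost of a single stage.

### 4.1 Computations inside a block

The block index is dropped, and the block is taken to consist of the stages $0,\dots,\ell-1$. Lemmas 2 and 3 hold for any block length.

**Lemma 2.** *For a time-invariant problem, $\Pi$ can be chosen such that a product with $\mathsf R$ costs $\tilde O(\ell m^2)$, and products with $\mathsf B$, $\mathsf S$ and their transposes cost $\tilde O(n^2+\ell m^2)$.*

*Proof.* Use (F3). A trajectory that starts at zero has the form $x_t=T\chi_t$, where $\chi_{t+1}=\Theta\chi_t+J_0y_t$ and $y_t=F_x\chi_t+F_uu_t$. The map from $\omega$ to $y$ is block Toeplitz, and each entry of $\chi_\ell$ is zero or an entry of $y$. So $\mathsf B$ is the product of $T$, a selection matrix and a block Toeplitz matrix. This proves the claim for $\mathsf B$.

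Let $\bar A=A-TJ_0F_xT^\dagger$, so that $\bar AT=T\Theta$. Let $J_1$ contain the last unit vectors of the chains, let $C_0=J_1^TT^\dagger$, and choose

$$
\Pi=\sum_{i=0}^{n-1}(\bar A^T)^i(Q_x+C_0^TC_0)\bar A^i\succeq0 .
$$

Then $T^T\Pi T\succeq\sum_i(\Theta^T)^iJ_1J_1^T\Theta^i=I$, as required. Since $\bar A^nT=0$,

$$
(Q_x+A^T\Pi A-\Pi)T=(A^T\Pi A-\bar A^T\Pi\bar A-C_0^TC_0)T,
$$

which has rank at most $3m$. Let $\Omega=Q+[A\ B]^T\Pi[A\ B]-\operatorname{diag}(\Pi,0)$. The matrix $\Omega\operatorname{diag}(T,I)$ consists of the one above and $m$ additional rows and columns. It therefore equals $L^TM$, where $L=[L_x\ L_u]$ and $M$ have at most $5m$ rows.

Take one trajectory with initial state $\xi$ and input $\omega$, and a second, primed, with initial state zero and input $\omega'$. Telescoping the terms with $\Pi$ in the bilinear form of (4) gives

$$
\xi^T\mathsf S\omega'+\omega^T\mathsf R\omega'
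=\sum_{t<\ell}\begin{bmatrix}x_t\\u_t\end{bmatrix}^T\Omega\begin{bmatrix}x_t'\\u_t'\end{bmatrix}
=\sum_{t<\ell}\Big(L\begin{bmatrix}x_t\\u_t\end{bmatrix}\Big)^TM\begin{bmatrix}\chi_t'\\u_t'\end{bmatrix}.
$$

Hence $\mathsf R=\mathcal T_L^T\mathcal T_M$ and $\mathsf S=[L_x^T,A^TL_x^T,\dots,(A^T)^{\ell-1}L_x^T]\,\mathcal T_M$, where $\mathcal T_L$ and $\mathcal T_M$ are the block Toeplitz input-output maps for the outputs $L$ and $M$. Up to the order of its blocks, the first factor of $\mathsf S$ is the reachability matrix of $(A^T,L_x^T)$. It factors in the same way as $\mathsf B$, and (F1) completes the proof. ∎

The remaining operator is $Y$, which depends on an arbitrary index set. In the regular case, all its noncausal behavior can be recovered from the stored matrix $\hat A$.

**Lemma 3.** *For a regular problem, $\mathsf L=\mathsf R-\mathsf B^T\mathsf A^{-T}\mathsf S$ is block lower triangular and block Toeplitz, with diagonal block $D$. The matrix $X=\mathsf L^{[\mathcal I]}$ exists, and*

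$$
Y=X-X\mathsf B^T\mathsf A^{-T}\hat A^T\mathsf A^{-T}\mathsf SX.\tag{12}
$$

*Given the inverses of the diagonal blocks of $\mathsf L_{\mathcal{II}}$, a product with $X$ costs $\tilde O(\ell m^2)$.*

*Proof.* For the trajectory with $x_0=0$, define $\lambda_\ell=\Pi x_\ell$ and $\lambda_t=Q_xx_t+Q_{xu}u_t+A^T\lambda_{t+1}$. Differentiating (4) gives

$$
\mathsf S\omega=\lambda_0,\qquad(\mathsf R\omega)_t=Q_{xu}^Tx_t+Q_uu_t+B^T\lambda_{t+1}.
$$

The costate can be run forward, as $\lambda_{t+1}=A^{-T}(\lambda_t-Q_xx_t-Q_{xu}u_t)$. So $\mathsf R\omega$ is the output of a causal time-invariant system with state $(x_t,\lambda_t)$, feedthrough $D$ and initial state $(0,\mathsf S\omega)$. The initial state contributes $B^T(A^{-T})^{t+1}\mathsf S\omega$ at time $t$, which is block $t$ of $\mathsf B^T\mathsf A^{-T}\mathsf S\omega$. Hence $\mathsf L$ is the zero-state response and has the stated structure.

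The diagonal blocks of $\mathsf L_{\mathcal{II}}$ are principal submatrices of $D$, so $X$ exists. With $\Gamma=\mathsf R-\mathsf L$, one has $X-Y=X\Gamma Y=Y\Gamma X$. It follows that $Y=X-X(\Gamma-\Gamma Y\Gamma)X$, and

$$
\Gamma-\Gamma Y\Gamma=\mathsf B^T\mathsf A^{-T}(\mathsf A^T-\mathsf SY\mathsf B^T)\mathsf A^{-T}\mathsf S .
$$

This proves (12).

To apply $X$, split the stages into two halves and solve the first half recursively. Multiply this solution, padded with zeros, by the off-diagonal block Toeplitz part of $\mathsf L$. Subtract the result from the right-hand side and solve the second half. There are $O(\log\ell)$ levels, each of cost $\tilde O(\ell m^2)$. ∎

Without regularity, a different representation is needed. The next lemma is an explicit version, for positive definite matrices, of Theorem 2.1 and Corollary 3.1 in [16].

**Lemma 4.** *Let $R\succ0$ have order $sd$ and condition number at most $\kappa$. Set $\epsilon=1/(18\kappa^2)$ and*

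$$
U=[I_s,\ \epsilon I_s,\ \dots,\ \epsilon^{d-1}I_s]^T,\qquad\Lambda=\operatorname{diag}(I_s,\epsilon^2I_s,\dots,\epsilon^{2d-2}I_s).
$$

*Then $K=[U,\Lambda RU,\dots,(\Lambda R)^{d-1}U]$ is nonsingular, $K^TRK$ is block Hankel, and $R^{-1}=K(K^TRK)^{-1}K^T$.*

*Proof.* Counting from zero, block $(i,j)$ of $K^TRK$ is $U^TR(\Lambda R)^{i+j}U$. It remains to show that $K$ is nonsingular.

Let $\mathcal K_i$ be the span of the first $i$ block columns of $K$, and let $I^{(i)}$ contain the first $is$ columns of the identity. The claim is that $\mathcal K_i$ is the range of a matrix $X_i$ with $\|X_i-I^{(i)}\|_2\le1/(2\kappa)$. This holds for $i=1$, since $\|U-I^{(1)}\|\le2\epsilon$.

Assume the claim for some $i<d$, and partition after row $is$. The upper part of $RX_i$ differs from a leading principal submatrix of $R$ by at most $\lambda_{\min}(R)/2$, so its inverse has norm at most $2/\lambda_{\min}(R)$. Also $\|RX_i\|\le\frac32\lambda_{\max}(R)$. Thus $R\mathcal K_i$ is the range of $[I;C]$ with $\|C\|\le3\kappa$, and $\Lambda R\mathcal K_i$ is the range of $[I;C']$ with $C'=\Lambda_2C\Lambda_1^{-1}$. From

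$$
\|\Lambda_2\|=\epsilon^{2i},\qquad\|\Lambda_1^{-1}\|=\epsilon^{2-2i},\qquad\|\Lambda_1^{-1}U_1\|\le2\epsilon^{1-i},
$$

it follows that $\|C'\|\le3\kappa\epsilon^2$ and $\|C'U_1\|\le6\kappa\epsilon^{i+1}$. Now $\mathcal K_{i+1}=\Lambda R\mathcal K_i+\operatorname{range}U$ is the range of

$$
X_{i+1}=\begin{bmatrix}I&0\\C'&\epsilon^{-i}(U_2-C'U_1)\end{bmatrix},
$$

and $\|X_{i+1}-I^{(i+1)}\|\le3\kappa\epsilon^2+2\epsilon+6\kappa\epsilon\le9\kappa\epsilon=1/(2\kappa)$. For $i=d$ the claim implies that $K$ is nonsingular. ∎

When one index $i$ enters or leaves $\mathcal I$, the bordering formulas give $\tilde Y=Y+\sigma yy^T$, where

$$
\begin{aligned}
&y=e_i-Y\mathsf Re_i,&&\sigma=1/(y^T\mathsf Ry)&&\text{(insertion)},\\
&y=Ye_i,&&\sigma=-1/(e_i^Ty)&&\text{(deletion)}.
\end{aligned}\tag{13}
$$

**Lemma 5.** *In each case of (11), products with $\mathsf R,\mathsf S,\mathsf B,Y$ and their transposes cost $\tilde O(n^2)$. After an insertion or deletion, given $\sigma$, $y$ and the new $\hat A$, the data needed for these products can be brought up to date in $\tilde O(n^2)$ operations in the worst case.*

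*Proof.* For $\theta=1$, take $\Pi=I$. Since $\ell m\le n$, all matrices can be stored explicitly. In the other two cases $\ell m^2\le n^2$, so Lemma 2 covers everything except $Y$.

For $\theta=2$, use (12) with $\mathsf A^{-1}$ stored. Only one diagonal block of $\mathsf L_{\mathcal{II}}$ changes, by one row and one column. Its inverse is modified by bordering in $O(m^2)$ operations. The pivot is a quotient of principal minors of $D$ and is therefore nonzero.

For $\theta=4/3$, let $d=\lceil\sqrt\ell\,\rceil$ and $s=dm$. Then $\ell m\le sd\le4\ell m$ and $d\ell m^2\le ds^2\le8n^2$. Let $R$, of order $sd$, equal $\mathsf R$ on $\mathcal I\times\mathcal I$ and the identity elsewhere. Its condition number is at most $\kappa=(1+\operatorname{tr}\mathsf R)(1+\operatorname{tr}Y)$, and $\operatorname{tr}Y$ can be tracked through (13).

By Horner's rule, products with $K$ and $K^T$ in Lemma 4 take $O(d)$ products with $R$. Together with (F2), this applies $Y$ in $\tilde O(d\ell m^2+ds^2)=\tilde O(n^2)$ operations. Building the representation takes $O(ds)$ products with $R$ and $\tilde O(ds^3)$ further operations, which is $\tilde O(sn^2)$ in total.

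After every $s$ changes in the block, start building a representation for the current index set, and spread this work evenly over the next $s$ changes. Meanwhile, apply $Y$ as the most recently completed representation plus the terms $\sigma yy^T$ that have arisen since its index set was recorded. There are at most $2s$ such terms, and applying them costs $O(s\ell m)=O(n^2)$. ∎

### 4.2 Sequence of low-rank modifications

Consider an insertion, a deletion or a weight change such that $H_{\mathcal{II}}\succ0$ both before and after it. All denominators below are quotients of determinants of the form (6), and are hence positive.

First let $Y_j$ change by $\sigma yy^T$. Dropping the index $j$, set $b=\mathsf By$, $c=\mathsf Sy$, $\Phi=\Delta E$ and $\sigma'=\sigma/(1+\sigma b^T\Phi b)$. By (5) and the Sherman–Morrison formula, $\hat A$, $\hat F$, $W$ and $E$ change by

$$
-\sigma bc^T,\qquad-\sigma cc^T,\qquad\sigma bb^T,\qquad-\sigma'Ebb^T\Phi,
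$$

respectively. Thus $\tilde\Phi=\Phi-\sigma'\Phi bb^T\Phi$ and $\sigma\tilde\Phi b=\sigma'\Phi b$. Substituting in (8), and using $\sigma-\sigma\sigma'b^T\Phi b=\sigma'$, shows that $\hat P_j$ changes by

$$
-\sigma'(c+\hat A^T\Phi b)(c+\hat A^T\Phi b)^T.\tag{14}
$$

A weight change at $t_j$ adds $\sigma vv^T$ to $\hat P_j$, and for $j<p$ also to $\mathsf F_j$ and $\hat F_j$. It adds $\sigma hh^T$ to $H$, where $h$ is defined by $h^Tu=v^T\xi_j$ for $\xi_0=0$. The part of $h$ in block $i<j$ is $\mathsf B_i^T\mathsf A_{i+1}^T\cdots\mathsf A_{j-1}^Tv$, so $h$ is obtained in one backward sweep. The vector $g$ changes by $\sigma(v^Tx^0_{t_j})h$, where $x^0_{t_j}$ is the stored state for $u=0$ and $\bar x=0$.

In both cases one matrix $\hat P_j$ has changed by rank at most one, and this change must be carried to the earlier blocks. Suppose that $\hat P_{j+1}$, and hence $\Delta_j$, changes by $\sigma vv^T$. Then

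$$
\tilde E=E-\sigma'EWvv^TE,\qquad\sigma'=\frac{\sigma}{1+\sigma v^TEWv},
$$

and $\tilde\Delta\tilde E-\Delta E=E^T(\tilde\Delta-\Delta)\tilde E=\sigma'E^Tvv^TE$. By (8), $\hat P_j$ changes by

$$
\sigma'(\hat A^TE^Tv)(\hat A^TE^Tv)^T.\tag{15}
$$

This is the block counterpart of the recursion in [1], and it costs $O(n^2)$ per block.

### 4.3 Removing constraints and decreasing weights

It remains to determine how an elementary modification changes the set $\mathcal I$ of Lemma 1. For a downdate, convexity implies $\mathcal N\subseteq\tilde{\mathcal N}$. Set $z=e_i-ZHe_i$ if input $i$ is released, and $z=Zh$ if a weight is decreased.

Any $w\in\tilde{\mathcal N}$ can be reduced modulo $\mathcal N$ so that it vanishes on $\mathcal D$. The equations $(\tilde Hw)_{\mathcal I}=0$ then force it to be a multiple of $z$. Hence there are two cases:

- If $z\ne0$ and $z^T\tilde Hz=0$, then $\tilde{\mathcal N}=\mathcal N\oplus\operatorname{span}z$, and the leading index of $z$ is added to $\mathcal D$.
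- Otherwise $\tilde{\mathcal D}=\mathcal D$.

### 4.4 Adding constraints and increasing weights

For an update, $\tilde{\mathcal N}=\{z\in\mathcal N:h^Tz=0\}$, where $h$ is the corresponding unit vector if an input is fixed. The numbers

$$
h^Tz^{(i)}=e_i^T(h-HZh),\qquad i\in\mathcal D,
$$

are all obtained from one product with $Z$ and one with $H$. If they vanish, then $\tilde{\mathcal D}=\mathcal D$.

Otherwise let $i^*$ be the largest index for which the number is nonzero. For every other $i\in\mathcal D$, the vector

$$
z^{(i)}-\frac{h^Tz^{(i)}}{h^Tz^{(i^*)}}\,z^{(i^*)}
$$

lies in $\tilde{\mathcal N}$ and has leading index $i$. Counting dimensions gives $\tilde{\mathcal D}=\mathcal D\setminus\{i^*\}$.

### 4.5 Algorithm for modifying the factorization

In every case, $\tilde{\mathcal I}=\tilde{\mathcal F}\setminus\tilde{\mathcal D}$ differs from $\mathcal I$ by at most one deletion and one insertion. The computations are collected in Algorithm 1.

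**Algorithm 1** (elementary modification at time $\tau$)

1. If there is a checkpoint after $\tau$, cut the horizon at the first one and use its Riccati matrix as terminal weight.
2. Find the changes of $\mathcal I$ in the cut problem by Section 4.3 or 4.4.
3. Perform the deletion, the weight change and the insertion in this order, omitting those that do not occur. After each of them, apply (15) down to $t_0$.

**Theorem 1.** *Consider problem (1) with $m\le n$ and with checkpoints at most $\ell$ stages apart, where $\ell$ is given by (11). After a set-up whose cost is linear in $N$ and polynomial in $n$, the following holds along every sequence of elementary modifications that preserve convexity. The operation counts are deterministic worst-case counts in exact arithmetic.*

1. *Let $k=k_++k_-$ consecutive modifications consist of $k_+$ updates and $k_-$ downdates at times not later than $\tau$. Then $\tilde P_t=P_t$ for $t>\tau$, and for $t\le\tau$,*
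$$
\tilde P_t=P_t+V_t\Sigma_tV_t^T,\qquad V_t\in\mathbb R^{n\times k},
$$
*where $\Sigma_t$ is diagonal with at most $k_+$ positive and $k_-$ negative entries.*
2. *The checkpointed factorization is modified, and $\tilde P_t,V_t,\Sigma_t$ are computed at every checkpoint $t\le\tau$, in $\tilde O(kn^2)$ operations per such checkpoint.*
3. *For any $\bar x$ and any values of the fixed inputs, $\tilde O(pn^2)$ operations give either an optimal input sequence for the UFTOC problem with all bound multipliers, or a direction of unbounded descent.*

*In particular, with a checkpoint every $\ell$ stages, one elementary modification and one solve cost $\tilde O(n^2+Nm^2)$ for regular problems, $\tilde O(n^2+Nn^{2/3}m^{4/3})$ for time-invariant problems, and $\tilde O(n^2+Nnm)$ in general.*

*Proof.* For part 1, consider one update. By (3), $\tilde P_t\succeq P_t$, with equality for $t>\tau$. Choose a minimizer of the unmodified problem (3) that is linear in $x$. Along this minimizer, the input to be fixed, or the quantity $v^Tx_{t_j}$, vanishes for all $x$ in a subspace of codimension at most one. On that subspace the optimal cost is unchanged, so the semidefinite matrix $\tilde P_t-P_t$ has rank at most one. A downdate is the reverse of an update, and summing the $k$ differences proves part 1.

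For part 2, the cut problem in Algorithm 1 arises by minimizing over the inputs after the cut. It is therefore convex, and its null space consists of the restrictions of the vectors in $\mathcal N$. So it has the same leading indices before the cut, and the same stored matrices there. Leading indices after the cut belong to null vectors supported after the cut, which the modification does not affect. Step 2 thus finds the correct $\tilde{\mathcal I}$.

The order in Step 3 preserves $H_{\mathcal{II}}\succ0$. Deletions and weight increases always preserve it, and an insertion or weight decrease occurs only as the last step, where Lemma 1 applies. Hence Section 4.2 is valid, and at the end $\hat P_j=\tilde P_{t_j}$.

Steps 2 and 3 use a bounded number of sweeps (7), (9), (10) and (15), and at most two changes (13). By Lemma 5 they cost $\tilde O(n^2)$ per block of the cut problem. A nonzero semidefinite matrix $M$ of rank one equals $Me_ie_i^TM/M_{ii}$ whenever $M_{ii}\ne0$. So each column of $V_t$ is read off from the stored Riccati matrices in $O(n^2)$ operations.

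For part 3, let $\bar u$ contain the values of the fixed inputs and zeros elsewhere. Compute $u=\bar u-Z\nabla f(\bar u)$ and $r=\nabla f(u)$, so that $r_{\mathcal I}=0$. If also $r_{\mathcal D}=0$, then $u$ is optimal, and the remaining entries of $r$ are the multipliers up to sign. If $r_i\ne0$ for some $i\in\mathcal D$, then $r^Tz^{(i)}=r_i$, and $-r_iz^{(i)}$ is a descent direction with zero curvature.

For the set-up, the indices of $\mathcal D$ at stage $t$ are the leading indices of the null space of $Q_{u,t}+B_t^TP_{t+1}B_t$ restricted to the free inputs. They are found in one standard Riccati recursion. The remaining data require polynomially many operations in $n$ for each block. Finally, $p\le1+N/\ell$ and $\ell\ge\frac12(n/m)^\theta$ give the last assertion. ∎

**Remark 1.** Part 1 also follows by repeated use of [1]; the improvement lies in parts 2 and 3. The modification $\tilde P_\tau=P_\tau\pm VC^\dagger V^T\succeq0$ in [1, Theorem 1] amounts to at most $k$ elementary weight modifications at $\tau$, all of which preserve convexity. Any prescribed $\tau$ can be made a checkpoint at the price of one more block.

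**Remark 2.** An AS iteration for (1) needs only the output of part 3 and $O(Nm)$ further operations to select a constraint. The full state sequence can be simulated once, after the last iteration. A Riccati matrix between checkpoints is recovered from the next checkpoint in fewer than $\ell$ standard steps.

## 5 Extension to General Constraints

### 5.1 Soft state constraints

Let $n_c$ constraints $Cx_t\le d_t$, $t<N$, be softened by a quadratic penalty with diagonal weight $\Upsilon\succ0$. This is modeled by extra inputs $w_t\le d_t$ that do not enter the dynamics and have the cost $\frac12(Cx_t-w_t)^T\Upsilon(Cx_t-w_t)$. The matrix (2) becomes

$$
\begin{bmatrix}D&B^TA^{-T}C^T\Upsilon\\0&\Upsilon\end{bmatrix},
$$

so a regular problem stays regular. If $m+n_c\le n$, an AS iteration that changes one constraint costs $\tilde O(n^2+N(m+n_c)^2)$.

### 5.2 Hard constraints

Let a time-invariant problem have $n_c\le n$ constraints $C_xx_t+C_uu_t\le d_t$ at each $t<N$, input bounds included. As in [1], it can be solved through its dual. Assume that the terminal weight $P$ solves the algebraic Riccati equation, with $G=Q_u+B^TPB\succ0$ and gain $K_\infty$.

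In the variables $u_t-K_\infty x_t$, the condensed Hessian is $\operatorname{diag}(G,\dots,G)$. Minimizing the Lagrangian therefore gives a dual problem in multipliers $\gamma_t\ge0$ with the quadratic part

$$
\frac12\sum_{t<N}(B^T\zeta_{t+1}+C_u^T\gamma_t)^TG^{-1}(B^T\zeta_{t+1}+C_u^T\gamma_t),
$$

where $\zeta_N=0$ and $\zeta_t=(A+BK_\infty)^T\zeta_{t+1}+(C_x+C_uK_\infty)^T\gamma_t$.

In reversed time this is a time-invariant problem (1) with $n_c$ inputs. By Theorem 1, a dual AS iteration that changes one constraint costs $\tilde O(n^2+Nn^{2/3}n_c^{4/3})$, even if the active constraints are linearly dependent. Forming the dual linear term and recovering the primal solution cost $O(Nn^2)$, once per CFTOC problem.

## 6 Complexity Results

### 6.1 Long horizons

Theorem 1 gives no gain when $m$ is proportional to $n$. For long horizons, however, many blocks use the same Toeplitz matrices, and their products can be computed together. By [20], for every $\eta>0$ there is an integer $c$ such that an $m\times m$ matrix and an $m\times m^c$ matrix can be multiplied in $O(m^{c+1+\eta})$ operations.

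**Theorem 2.** *For every $\eta>0$ there is a constant $c_\eta$ such that the following holds for $m\le n$ and $N\ge n^{c_\eta}$. With suitably spaced checkpoints, and after a set-up as in Theorem 1, one elementary modification and one solve cost*

- *$O(Nm\,n^{2/3+\eta})$ operations for every time-invariant problem;*
- *$O(Nm\,n^\eta)$ operations for a regular problem with diagonal $D$.*

*Proof.* The formulas of Sections 3 and 4 hold for every block length. Their sequential sweeps involve only $n\times n$ matrices, so the products with $\mathsf R_j,\mathsf S_j,\mathsf B_j$ and $Y_j$ can be done for all full-length blocks simultaneously, before and after each sweep. After a Fourier transform, each block Toeplitz product becomes a set of products of $O(m)\times O(m)$ matrices with matrices that have one column per block. For $c_\eta$ large enough, [20] reduces the term $\ell m^2$ in Lemma 2 to $\ell m^{1+\eta/2}$ per block. The same holds in Lemma 3 when $D$ is diagonal.

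For the first bound, take $\ell=\lceil n^{4/3}/m\rceil$, and use the Krylov representation of Lemma 5 with $s=d=\lceil\sqrt{\ell m}\,\rceil$. A block then costs $\tilde O(n^2+d\ell m^{1+\eta/2}+ds^2)=\tilde O(n^{2+\eta/2})$. For the second bound, take $\ell=\lceil n^2/m\rceil$ and use (12), which gives the same cost per block. Multiplication by $N/\ell$ yields the two bounds.

The remaining work concerns a bounded number of individual blocks: a shorter last block, the changes (13) and the background rebuilding. It is polynomial in $n$, and hence $O(N)$ for $c_\eta$ large enough. ∎

For $m=n$, the cost per stage is thus reduced from $n^2$ to $n^{5/3+\eta}$ and $n^{1+\eta}$, respectively.

### 6.2 Lower bounds

Consider an algorithm that receives $v\in\mathbb R^n$ and returns the optimal inputs after the update $\tilde P_N=P_N+vv^T$. It may use arbitrary precomputed real constants, and it is charged for arithmetic operations and sign tests. The following proof uses the classical transcendence degree argument [21, Ch. 5].

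**Theorem 3.** *Let $m\le n$. There is a time-varying problem on which every such algorithm needs at least $Nnm/2$ operations in the worst case. If $(N-1)m\ge n$, there is a regular problem with $D=I$ on which it needs at least $\max\{n^2/2,Nm\}$.*

*Proof.* Let all inputs be free, $Q_t=\operatorname{diag}(0,I)$ and $Q_{x,N}=0$, with no linear terms or offsets. In the first case, take $A_t=I$, $\bar x=e_1$, and algebraically independent entries in all $B_t$. In the second case, take algebraically independent entries in $A$ and $B$, and $\bar x=A^{-N}e_1$. In both cases $x_N=e_1+\mathsf Bu$, where $\mathsf B$ is the reachability matrix of the whole horizon. The modified solution is

$$
u(v)=-\frac{v_1\,\mathsf B^Tv}{1+\|\mathsf B^Tv\|^2}.\tag{16}
$$

An algorithm with at most $T$ operations has finitely many computation paths. One of them is followed on a set of inputs that lies in no proper algebraic subset of $\mathbb R^n$, so it computes the rational functions (16). Its arithmetic operations read at most $2T$ constants. Let $\mathbb K$ be the field they generate over $\mathbb Q$.

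Each component of (16) is then a quotient of polynomials over $\mathbb K$. Comparing the homogeneous parts of lowest degree shows that the same is true of each component of $v_1\mathsf B^Tv$. These components are polynomials, so their coefficients lie in $\mathbb K$. Hence $\mathbb K$ contains all entries of $\mathsf B$. In the first case this gives $2T\ge Nnm$.

In the second case, $[A^{N-2}B,\dots,B]$ has full row rank. Indeed, it has full row rank when $A$ shifts by $m$ positions and $B=[e_1,\dots,e_m]$, so one of its minors is a nonzero polynomial in the data. From $A[A^{N-2}B,\dots,B]=[A^{N-1}B,\dots,AB]$ it follows that $\mathbb K$ contains the entries of $A$, and $2T\ge n^2$. Finally, the $Nm$ components of (16) are distinct and are not polynomials, so each is the result of a separate operation. ∎

For $(N-1)m\ge n$, Theorem 1 is therefore optimal up to logarithmic factors for time-varying problems, and for regular problems with a fixed number of inputs. The second bound of Theorem 2 is optimal up to the factor $n^\eta$.

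## 7 Conclusions

It has been shown that, for time-invariant MPC problems, a low-rank modification of the Riccati factorization can be carried across long blocks of stages at about the cost of a single stage, for any working set and also when the KKT matrix is singular. For regular problems, the cost per stage of an AS iteration depends on the state dimension only through logarithmic factors. This is impossible for general time-varying problems.

The results are operation counts in exact arithmetic, and no implementation is reported. The set-up is more expensive than one Riccati factorization, and both the forward costate recursion and the Krylov basis can be severely ill-conditioned. It remains open whether comparable bounds can be attained stably in floating-point arithmetic, and whether the factor $n^{2/3}$ is necessary without regularity.
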